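# Multi-Draft Speculative Sampling with Correlated Drafts: Two-Stage Selection and the Size of Exact Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study token-level speculative sampling with a fixed number $K\ge2$ of draft tokens, drawn from an arbitrary joint distribution over a vocabulary of size $n$. The canonical decomposition of Khisti et al. finds the optimal rule through a linear program with $\Theta(n^K)$ variables. We ask how small an exact program can be when the target distribution enters only through the right-hand side, as it does in theirs. We show that $O(n^{\lceil (K+1)/2\rceil})$ variables and constraints always suffice. We also show that almost every joint distribution requires $\Omega(n^{(K+1)/2})$ inequalities, however the coefficients depend on that distribution. This determines the optimal size up to a constant for odd $K$, and up to a factor $O(\sqrt n)$ for even $K$. The lower bound exceeds the usual parameter-counting bound by a factor $\sqrt n$. With a loss of $\sqrt{\log n}$, it also holds for most uniform distributions on families of $K$-sets.

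## 1 Introduction

Speculative decoding speeds up a large language model by letting a cheaper model propose tokens, which are then verified without changing the output distribution (Chen et al., 2023; Leviathan et al., 2023). When several tokens are proposed for one position, the verifier should return one of them as often as possible. Sun et al. (2023) formulated this as an optimal transport problem.

Khisti et al. (2025) proved that an optimal verifier can first select one drafted token and then apply single-draft speculative sampling to it. Their theorem holds for every joint distribution of the drafts. The selection probabilities solve a linear program with variables for every $K$-tuple of tokens. To reduce its cost, they fix some variables heuristically and combine the drafts two at a time.

We determine how far this program can be shrunk with no loss in acceptance probability. Throughout, $K\ge 2$ is fixed, and implied constants may depend on $K$.

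### 1.1 Main Contributions

- We show that the selection step can be split into two stages, each reading about half of the tokens. One linear program of size $O(n^{\lceil (K+1)/2\rceil})$ optimizes both stages exactly (Theorem 1).
- Our main result is that, for almost every joint draft distribution, every exact program whose constraint matrix is independent of the target has size $\Omega(n^{(K+1)/2})$ (Theorem 2). The two-stage program therefore has optimal order for odd $K$.
- We prove a lower bound of $\Omega(n^{(K+1)/2}/\sqrt{\log n})$ for suitable distributions whose probabilities have $O(\log n)$ bits (Theorem 3).
- We show that programs with a rational constraint matrix need $\Omega(n^K)$ constraints, even for almost every i.i.d. draft distribution (Theorem 4). The original program is optimal in this class.

## 2 Background and Related Work

Hu et al. (2025) express the optimal acceptance probability as a minimum over subsets of the vocabulary. Thomas and Pal (2025) reduce the general problem to a maximum flow with a node for each draft tuple, and give a faster convex method for i.i.d. drafts. For independent drafts, token selection is the allocation of one item among independent bidders. The token-passing formulation of Alaei et al. (2012) then gives an exact program of size $O(n^2)$. Theorem 1 uses their idea of carrying a provisional winner forward, but does not need independence.

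The least number of inequalities in a lifted description of a polytope is its *extension complexity* (Yannakakis, 1991; Kaibel, 2011). The closest lower bounds to ours are the counting argument of Rothvoss (2013) and the transcendence-degree argument of Fiorini, Rothvoss and Tiwary (2012). We borrow from both. They rest on the fact that a description with $m$ inequalities is determined by about $m^2$ numbers. Here this gives only $m=\Omega(n^{K/2})$. Our new step finds a face on which $O(m^2/n)$ numbers determine a constant fraction of the parameters of the draft distribution.

Bounds that depend only on the face lattice, such as rectangle covering, cannot give our result. For a draft distribution of full support, the polytope below is combinatorially a permutahedron, and the standard permutahedron has a description of size $O(n\log n)$ (Goemans, 2015).

## 3 Size of the Token-Level Selection Program: Theoretical Analysis

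Let $\Omega=\{1,\dots,n\}$, let $(X_1,\dots,X_K)$ have joint distribution $p$, and let $q$ be the target distribution. Write $\mathcal E$ for the family of nonempty subsets of $\Omega$ with at most $K$ elements. Define

$$\mu(e)=\Pr(\{X_1,\dots,X_K\}=e),\qquad f(S)=\sum_{e\in\mathcal E,\ e\subseteq S}\mu(e).$$

For $r\in\mathbb R^n$, write $r(S)=\sum_{i\in S}r_i$.

An importance weighted sampling scheme is a randomized rule that outputs one of the drafted tokens. Let $Q(p)$ be the polytope of output distributions of such rules. Theorems 1 and 4 of Khisti et al. (2025) state that

$$P^\star(\mathrm{acc})=\max_{r\in Q(p)}\sum_{i\in\Omega}\min(q_i,r_i),\tag{1}$$

and that a maximizing rule followed by single-draft speculative sampling attains this value.

**Definition 1 (Selection Program).** A selection program for $p$ is a system

$$A\binom ru\le c,\qquad A'\binom ru=c'$$

whose solution set projects onto $Q(p)$ in the $r$-coordinates. Its *size* is the number of inequalities. The coefficients are arbitrary real numbers and may depend on $p$ in any way.

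A selection program solves (1) after adding $t_i\le q_i$ and $t_i\le r_i$ and maximizing $\sum_i t_i$.

Conversely, suppose a maximization program with $m$ inequalities has value $P^\star(\mathrm{acc})$ for every $q$, where $q$ enters only through the right-hand side, affinely. Treat $q$ as a variable, require it to be a probability vector, and require the objective to be at least one. By (1), the result is a selection program of size $m+n+1$. Our asymptotic lower bounds thus also apply to programs that compute only the acceptance probability.

**Problem 1.** Find the smallest size of a selection program for $p$.

Our first result refines the canonical decomposition. Put $h=\lceil (K+1)/2\rceil$, and write a draft tuple as $(a,b)\in\Omega^h\times\Omega^{K-h}$. Introduce nonnegative variables $\gamma_y(a)$ for each token $y$ occurring in $a$. Introduce also nonnegative variables $\alpha_z(y,b)$ for each $y\in\Omega$ and each token $z$ occurring in $(y,b)$. All other values of $\gamma$ and $\alpha$ are zero. Impose

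$$\sum_y\gamma_y(a)=1,\qquad
\sum_z\alpha_z(y,b)=\sum_a p(a,b)\,\gamma_y(a),\qquad
r_z=\sum_{y,b}\alpha_z(y,b).\tag{2}$$

**Theorem 1 (Two-Stage Selection).** *For every joint distribution $p$, system (2) is a selection program of size at most $(K+1)n^h$, with $O(n^h)$ variables and equations. In particular, $P^\star(\mathrm{acc})$ is attained by a scheme of the following form:*

1. *Select $Y_1$ from $X_1,\dots,X_h$, looking only at these tokens.*
2. *Select $Y$ from $Y_1,X_{h+1},\dots,X_K$, looking only at these tokens.*
3. *Apply single-draft speculative sampling to $Y$.*

The proof is in Appendix A.

**Example 1.** For $K=3$, the scheme selects from $(X_1,X_2)$ and then from $(Y_1,X_3)$. This is the arrangement proposed as a heuristic in Remark 3 of Khisti et al. (2025). Theorem 1 shows that it loses nothing when the two stages are optimized together, even for correlated drafts. The program has at most $4n^2$ inequalities.

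One might hope that further stages would reduce the exponent again. Our main result rules this out for odd $K$, and leaves room for at most a factor $O(\sqrt n)$ for even $K$.

Call $p$ *generic* if the field $\mathbb Q(\mu(e):e\in\mathcal E)$ has transcendence degree $|\mathcal E|-1$ over $\mathbb Q$. This is the largest possible value, since the $\mu(e)$ sum to one. Almost every $p$ is generic, because $p\mapsto\mu$ is a linear map onto the probability simplex on $\mathcal E$.

**Theorem 2 (Lower Bound).** *Let $n\ge2K$ and $L=\lfloor n/(2K)\rfloor$. If $p$ is generic, the size $m$ of every selection program for $p$ satisfies*

$$(n+m+1)\left(1+\frac{2m}{L}\right)\ \ge\ \frac12\binom{\lceil n/2\rceil}{K}-1.\tag{3}$$

*Consequently $m=\Omega(n^{(K+1)/2})$. For odd $K$ and generic $p$, the smallest size is $\Theta(n^{(K+1)/2})$.*

In particular, programs of size $O(n^2)$ exist for all joint distributions if and only if $K\le3$.

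The proof, in Appendix B, follows a random chain of $L$ faces of the lifted polyhedron. The dimension can fall by at most $m$ along the whole chain, so some step lowers it by $O(m/n)$ on average. At that step, $\Theta(n^K)$ different inequalities of $Q(p)$ have dual certificates with only $O(m/n)$ nonzero entries. A basis of these certificates has $O(m^2/n)$ nontrivial entries, and these entries determine all the corresponding values of $f$.

**Example 2.** Assign distinct primes $\ell_e$ to the sets $e\in\mathcal E$ and take $\mu(e)\propto\exp(\sqrt{\ell_e})$. Spread this mass evenly over the tuples whose set of tokens is $e$. Square roots of distinct primes are linearly independent over $\mathbb Q$, so their exponentials are algebraically independent by the Lindemann–Weierstrass theorem. Normalization lowers the transcendence degree by at most one. This explicit exchangeable distribution is therefore generic.

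The obstruction persists at finite precision. For a nonempty family $H$ of $K$-subsets of $\Omega$, let $p_H$ draw a uniform member of $H$ and list it in uniformly random order.

**Theorem 3 (Finite Precision).** *There is $c_K>0$ such that the following holds for all large $n$. For all but a $2^{-\Omega(n^K)}$ fraction of the families $H$, every selection program for $p_H$ has size at least*

$$c_K\,\frac{n^{(K+1)/2}}{\sqrt{\log n}}.$$

The proof is in Appendix C.

**Remark 1.** These theorems concern the size of exact programs. They do not bound the running time of general algorithms, and they do not cover constraint matrices chosen after seeing $q$. Also, the saving in Theorem 1 is in variables and constraints: the matrix of (2) still contains every entry of $p$.

## 4 Programs with a Rational Constraint Matrix

After passing to joint probabilities and merging tuples with the same set of tokens, the program of Khisti et al. (2025) becomes

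$$\alpha_y(e)\ge0,\qquad \sum_{y\in e}\alpha_y(e)=\mu(e),\qquad r_y-\sum_{e\ni y}\alpha_y(e)=0.\tag{4}$$

Here the draft distribution appears only on the right-hand side, as it does in the capacities of a flow network. In (2) it appears in the matrix. The next result shows that this change is necessary.

**Theorem 4.** *Suppose the numbers $\mu(e)$, $e\in\mathcal E$, are linearly independent over $\mathbb Q$. Then every selection program with rational $A$ and $A'$ has at least*

$$|\mathcal E|=\sum_{j=1}^K\binom nj$$

*constraints, counting equations, with a nonzero right-hand side. Program (4) has exactly this many. The hypothesis holds for every generic $p$ and for almost every i.i.d. draft distribution.*

The proof is in Appendix D.

**Remark 2.** Theorem 2 makes no claim about independent drafts or sampling without replacement. It does apply to some drafts that are i.i.d. given a shared random state: Appendix D shows that some finite mixtures of i.i.d. distributions are generic.

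## 5 Conclusion

For arbitrary joint draft distributions, the $\Theta(n^K)$-variable program in the canonical decomposition can be replaced by an exact two-stage program of size $O(n^{\lceil (K+1)/2\rceil})$. For odd $K$ and almost every distribution, no selection program improves on this by more than a constant factor. For even $K$, we place the worst-case size between the orders $n^{(K+1)/2}$ and $n^{K/2+1}$, and we do not close this gap.

## Appendix A: Proof of Theorem 1

**Priority rules.** For an ordering $\pi$ of $\Omega$, let $r^\pi$ be the distribution of the drafted token that comes last in $\pi$. We record two standard facts.

**Lemma 1.** *(a) $Q(p)$ is the convex hull of the vectors $r^\pi$. (b) Every $r\in Q(p)$ satisfies $r(S)\ge f(S)$ for all $S\subseteq\Omega$. Equality holds when $r=r^\pi$ and $S$ is a prefix of $\pi$.*

*Proof.* The set $Q(p)$ is convex and contains every $r^\pi$. A linear function $\sum_i v_ir_i$ is maximized over $Q(p)$ by always selecting a drafted token of largest value $v_i$, and hence at some $r^\pi$. This proves (a).

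If all drafts lie in $S$, so does the selected token. If $S$ is a prefix of $\pi$, the last drafted token lies in $S$ only when all drafts do. This proves (b). ∎

**Every solution gives a rule.** Let $(r,\gamma,\alpha)$ satisfy (2). Given the first $h$ drafts $a$, select $Y_1=y$ with probability $\gamma_y(a)$. The probability that $Y_1=y$ and the remaining drafts equal $b$ is

$$\sum_a p(a,b)\gamma_y(a)=\sum_z\alpha_z(y,b).$$

Whenever this is positive, select $Y=z$ with probability proportional to $\alpha_z(y,b)$. Then $Y$ is a drafted token and has distribution $r$. Hence $r\in Q(p)$, and $r$ is realized in two stages.

**Every point of $Q(p)$ is feasible.** Fix $\pi$. Let $\gamma(a)$ select the token of $a$ that comes last in $\pi$. Let $\alpha(y,b)$ place all its required mass on the token of $(y,b)$ that comes last in $\pi$. This solves (2) with $r=r^\pi$. The projection of the solution set is convex, so it contains $Q(p)$ by Lemma 1(a).

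**Size.** The only inequalities are the sign constraints. Since $K-h+1\le h$, their number is at most

$$hn^h+(K-h+1)n^{K-h+1}\le(K+1)n^h.$$

There are at most $3n^h$ equations. The statement about acceptance follows from (1). ∎

## Appendix B: Proof of Theorem 2

Fix a selection program of size $m$, with solution set $P$. Let $s_1,\dots,s_m$ be the slacks of its inequalities. They are affine functions that are nonnegative on $P$. The following lemma holds for every $p$.

**Lemma 2 (Sparse Certificates).** *Let $n\ge 2K$ and $L=\lfloor n/(2K)\rfloor$. There are a set $T\subseteq\Omega$ with $|T|\le n/2$, a nonempty face $F$ of $P$, and vectors $\lambda(e)\in\mathbb R^m_{\ge0}$ indexed by the $K$-subsets $e$ of $\Omega\setminus T$, with these properties.*

*(i) At every point of $F$,*

$$r(T\cup e)-f(T\cup e)=\sum_{t=1}^m\lambda_t(e)s_t.\tag{5}$$

*(ii) For each $e$, both sides of (5) vanish at some point $w_e\in F$.*

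*(iii) The average over $e$ of the number of nonzero entries of $\lambda(e)$ is at most $m/L$.*

*Proof.* **Choosing the face.** Write $\delta_S=r(S)-f(S)$, which is nonnegative on $P$ by Lemma 1(b). Choose a uniformly random sequence $e_1,\dots,e_L$ of disjoint $K$-subsets of $\Omega$. Put $T_0=\emptyset$, $F_0=P$, and

$$T_j=e_1\cup\dots\cup e_j,\qquad F_j=P\cap\{\delta_{T_1}=\dots=\delta_{T_j}=0\}.$$

Some ordering $\pi$ has all the $T_j$ as prefixes, and any lift of $r^\pi$ belongs to every $F_j$. Thus the $F_j$ are nested nonempty faces of $P$.

The affine hull of a nonempty face is obtained from that of $P$ by setting some of the $m$ slacks to zero. Therefore

$$\sum_{j=1}^L(\dim F_{j-1}-\dim F_j)=\dim P-\dim F_L\le m.$$

Take expectations. There are an index $j$ and a value of $(e_1,\dots,e_{j-1})$ for which the conditional expectation of the $j$th term is at most $m/L$. Fix them, and set $T=T_{j-1}$ and $F=F_{j-1}$. Then $|T|\le n/2$.

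For a $K$-subset $e$ of $\Omega\setminus T$, let

$$F_e=F\cap\{\delta_{T\cup e}=0\},\qquad d(e)=\dim F-\dim F_e.$$

Conditionally, $e_j$ is uniform over these subsets. So every $F_e$ is nonempty, and the average of $d(e)$ is at most $m/L$.

**Choosing the certificates.** We have $F=\operatorname{aff}(F)\cap\{s_1,\dots,s_m\ge0\}$, and the minimum of $\delta_{T\cup e}$ on $F$ is zero. By linear programming duality, $\delta_{T\cup e}$ is a nonnegative combination of the $s_t$, as a function on $\operatorname{aff}(F)$.

By Carathéodory's theorem for cones, we may assume that the slacks with positive coefficients are linearly independent functions on $\operatorname{aff}(F)$. Each of them vanishes on $F_e$, because nonnegative terms with sum zero are all zero. The affine functions on $\operatorname{aff}(F)$ that vanish on $F_e$ form a vector space of dimension $d(e)$. Hence at most $d(e)$ coefficients are positive.

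Let $\lambda(e)$ be these coefficients and let $w_e$ be any point of $F_e$. ∎

We now prove the theorem.

**A field with few generators.** Call a $K$-subset $e$ of $\Omega\setminus T$ *good* if $\lambda(e)$ has at most $2m/L$ nonzero entries. By Markov's inequality, the family $\mathcal G$ of good sets satisfies

$$|\mathcal G|\ge\frac12\binom{\lceil n/2\rceil}{K}.\tag{6}$$

For $e\in\mathcal G$, define the row vector

$$\rho_e=\big(\mathbf 1_{T\cup e},\ -\lambda(e),\ -f(T\cup e)\big)\in\mathbb R^{n+m+1}.$$

Equation (5) says that $\rho_e\cdot(r,s,1)=0$ on $F$.

Choose $\mathcal B\subseteq\mathcal G$ indexing a basis of the span of these rows. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of the basis rows. There are at most $n+m+1$ basis rows, and each has at most $1+2m/L$ entries outside $\{0,1\}$. Hence

$$\operatorname{trdeg}_{\mathbb Q}\mathbb F\le(n+m+1)(1+2m/L).\tag{7}$$

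**The field contains $f(T\cup e)$ for every good $e$.** Fix $e\in\mathcal G$. Consider the following conditions on a combination $\rho=\sum_{b\in\mathcal B}\xi_b\rho_b$:

- its first block equals $\mathbf 1_{T\cup e}$;
- its second block vanishes outside the support of $\lambda(e)$.

These are linear equations in $\xi$ with coefficients in $\mathbb F$. They have a real solution, since $\rho_e$ lies in the span. By Gaussian elimination they have a solution in $\mathbb F$. For that solution, let $-\theta\in\mathbb F$ be the last entry of $\rho$.

Evaluate the identity $\rho\cdot(r,s,1)=0$ at $w_e$. By Lemma 2(ii), every slack in the support of $\lambda(e)$ vanishes there, and $r(T\cup e)=f(T\cup e)$. It follows that $f(T\cup e)=\theta\in\mathbb F$.

**Comparing transcendence degrees.** For $e\in\mathcal G$, the only good set contained in $T\cup e$ is $e$ itself. Thus

$$\mu(e)=f(T\cup e)-\sum_{e'\in\mathcal E\setminus\mathcal G,\ e'\subseteq T\cup e}\mu(e').$$

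All values of $\mu$ therefore lie in the field obtained from $\mathbb F$ by adjoining the $|\mathcal E|-|\mathcal G|$ numbers $\mu(e')$ with $e'\notin\mathcal G$. Genericity gives

$$|\mathcal E|-1\le\operatorname{trdeg}_{\mathbb Q}\mathbb F+|\mathcal E|-|\mathcal G|.$$

Together with (6) and (7), this proves (3).

Finally, $L\ge n/(4K)$. If $m\le n$, the left side of (3) is $O(n)$, which is impossible for large $n$ because $K\ge2$. So $m\ge n+1$, and the left side is at most $2(8K+1)m^2/n$. The right side is $\Omega(n^K)$, so $m=\Omega(n^{(K+1)/2})$. For odd $K$, Theorem 1 gives the matching upper bound. ∎

## Appendix C: Proof of Theorem 3

We combine Lemma 2 with the maximum-volume rounding of Rothvoss (2013). Put

$$M=\binom nK,\qquad m=\left\lfloor c_K\frac{n^{(K+1)/2}}{\sqrt{\log n}}\right\rfloor,\qquad D=n+m+1,$$

where $c_K>0$ will be chosen small. For large $n$ we have $n\le m\le n^K$.

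Suppose $p_H$ has a selection program of size at most $m$, padded with trivial inequalities to size exactly $m$. We show that $H$ has a short description.

**Normalization.** Apply Lemma 2 and put $N=\binom{n-|T|}{K}=\Omega(n^K)$. Now call $e$ *good* if $\lambda(e)$ has at most $20m/L$ nonzero entries. At least $0.95N$ sets are good.

Let $x=|H|r$, and let $\varphi(S)=|H|f(S)$ be the number of members of $H$ contained in $S$. Multiply (5) by $|H|$ and absorb this factor into $\lambda$, so that

$$x(T\cup e)-\varphi(T\cup e)=\sum_t\lambda_t(e)s_t\quad\text{on }F.\tag{8}$$

If a slack has coefficient zero for every good $e$, replace it by the zero function. Rescale every other slack so that its largest coefficient over the good sets is one. The left side of (8) is at most $M$, so now $0\le s_t\le M$ on $F$ for all $t$.

**Rounding.** For good $e$, put $\rho_e=(\mathbf 1_{T\cup e},-\lambda(e),-\varphi(T\cup e))$. Among these rows, choose a basis $(\rho_b)_{b\in\mathcal B}$ of their span whose parallelepiped has maximum volume. By Cramer's rule, every good row is a combination of the at most $D$ basis rows with coefficients in $[-1,1]$.

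Round each entry of each $\lambda(b)$ down to a multiple of $1/(8D^2M)$, giving rows $\tilde\rho_b$. For $s\in[0,M]^m$, this changes the product with $(x,s,1)$ by at most $1/(8D)$. Define

$$R=\Big\{(x,s)\in\mathbb R^n\times[0,M]^m:\ |\tilde\rho_b\cdot(x,s,1)|\le\tfrac1{8D}\ \text{ for all }b\in\mathcal B\Big\}.$$

Every point of $F$ gives a point of $R$.

On $R$ we have $|\rho_b\cdot(x,s,1)|\le1/(4D)$ for each basis row. Hence $|\rho_e\cdot(x,s,1)|\le1/4$ for every good $e$. Since $\lambda(e)$ and $s$ are nonnegative, and $w_e$ gives a point of $R$,

$$\varphi(T\cup e)-\tfrac14\ \le\ \inf_{(x,s)\in R}x(T\cup e)\ \le\ \varphi(T\cup e).$$

So $T$ and the rounded rows determine the integer $\varphi(T\cup e)$ for every good $e$.

**Encoding.** Record the following data.

1. The set $T$. There are at most $2^n$ choices.
2. The $K$-subsets of $\Omega\setminus T$ that are not good. There are at most $2^{0.3N}$ choices, because the binary entropy of $0.05$ is less than $0.3$.
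3. Membership in $H$ for every $K$-subset of $\Omega$ other than the good ones. There are at most $2^{M-0.95N}$ choices.
4. The rounded basis rows. Each is specified by $b$, the integer $\varphi(T\cup b)$, and at most $20m/L$ pairs of an index and a rounded value. Each item takes $O(\log n)$ bits, for a total of $O((m^2/n)\log n)=O(c_K^2n^K)$ bits.

These data determine $H$. Indeed, for good $e$, every other $K$-subset of $T\cup e$ meets $T$, so its membership is recorded in item 3. Subtracting the number of these members from $\varphi(T\cup e)$ reveals whether $e\in H$.

The base-two logarithm of the number of such families $H$ is therefore at most

$$M-0.65\binom{\lceil n/2\rceil}{K}+n+O(c_K^2n^K).$$

For small enough $c_K$ this is $M-\Omega(n^K)$. There are $2^M-1$ nonempty families in all, which proves the theorem. ∎

## Appendix D: Proof of Theorem 4

**The lower bound.** By Lemma 1(b), the minimum of $r(S)$ over any selection program is $f(S)$. If $A$ and $A'$ are rational, the feasible region of the dual program is a rational polyhedron. The optimal dual solutions form a nonempty face of it, and such a face contains a rational point.

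By strong duality, $f(S)$ is a rational combination of the entries of $c$ and $c'$. The same is then true of

$$\mu(e)=\sum_{S\subseteq e}(-1)^{|e\setminus S|}f(S).$$

These entries span a space of dimension at least $|\mathcal E|$ over $\mathbb Q$, so at least $|\mathcal E|$ of them are nonzero. In (4), the nonzero right-hand sides are exactly the $\mu(e)$.

**The hypothesis.** A nontrivial rational relation $\sum_e\kappa_e\mu(e)=0$, together with $\sum_e\mu(e)=1$, would leave transcendence degree at most $|\mathcal E|-2$. So every generic $p$ satisfies the hypothesis.

For i.i.d. drafts with marginal $(p_1,\dots,p_n)$, each $\mu(e)$ is a nonzero homogeneous polynomial of degree $K$. Each of its monomials involves exactly the variables indexed by $e$, so different sets have no monomial in common. A nontrivial real combination of the $\mu(e)$ is thus a nonzero homogeneous polynomial, and vanishes only on a null subset of the simplex. There are countably many rational combinations, so the hypothesis holds for almost every marginal. ∎

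**Mixtures of i.i.d. distributions.** The last paragraph also shows that the vectors $\mu$ of i.i.d. distributions span $\mathbb R^{\mathcal E}$. Their convex hull therefore has nonempty interior relative to the probability simplex on $\mathcal E$, and so contains generic points. This proves the claim in Remark 2.
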